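\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Aff}{\mathcal{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\title[MLE for continuous time HMM without ergodicity]{Maximum likelihood for a Markov chain in white noise without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

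\begin{abstract}
We study the maximum likelihood estimator of a vector parameter of a finite
Markov chain observed in white noise. The transition rates and the observation
function are $C^2$ in the parameter, and the chain may be reducible. Each closed
class is required to satisfy an identifiability condition and a rank condition,
both stated through finitely many matrix products. Then the scaled error has
Gaussian tails, uniformly in the observation time, and the scaled likelihood
converges to the likelihood of another, possibly killed, hidden chain, whose
states are the closed classes. If distinct closed classes produce distinct
observation laws, the scaled error converges with all moments to an explicit
Gaussian mixture, whose covariances can be smaller than the inverse Fisher
information. For irreducible chains the limit is normal and the convergence is
uniform on compacts.
\end{abstract}
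\maketitle

\section{Introduction}

\subsection{The model and the main result}
Let $S$ be a Markov chain on $\s=\{1,\dots,d\}$ with generator
$\Lambda=(\lambda_{ij})$ and initial distribution $\nu$. We observe
$$
X_t=\int_0^t h(S_s)ds+B_t,\qquad 0\le t\le T,
$$
where the Brownian motion $B$ is independent of $S$. The real function $h$ is
identified with a column vector, and $H=\diag(h)$. All three of $\Lambda$, $h$
and $\nu$ depend on $\theta\in\bar\varTheta$, where $\varTheta\subset\Real^n$ is
open and bounded. The true value $\theta_0$ lies in $\varTheta$.

Write $\P_{\theta,x}$ for the law of the model when $S_0$ has distribution $x$,
and $L_T(\theta;x)$ for the density of the observed path with respect to the
Wiener measure. The argument $x$ is dropped when $x=\nu(\theta)$. The maximum
likelihood estimator (MLE) $\hat\theta_T$ is any measurable maximizer of
$L_T(\theta)$ over $\bar\varTheta$. Thus $\hat u_T:=\sqrt T(\hat\theta_T-\theta_0)$
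maximizes
$$
Z_T(u):=\frac{L_T(\theta_0+u/\sqrt T)}{L_T(\theta_0)},\qquad
u\in\mathbb U_T:=\sqrt T(\bar\varTheta-\theta_0).
$$

Chigansky \cite{Ch} proved that $\hat u_T$ is asymptotically normal and that its
moments converge, uniformly on compacts. In his theorem $\theta$ is scalar, $h$
is known, and all the rates $\lambda_{ij}(\theta)$, $i\ne j$, are bounded away
from zero. Identifiability and regularity are expressed there through the long
run behavior of the filter. The paper \cite{Ch} leaves three questions open: can
the positivity of the rates be relaxed without losing the convergence of
moments, can $h$ depend on $\theta$, and can the remaining conditions be checked
from the model data? We answer all three affirmatively. We also determine what
happens when the chain is not ergodic at all.

For $\B\subseteq\s$, let $\Lambda^\B(\theta)$ be the generator on $\B$ with
off-diagonal entries $\lambda_{ij}(\theta)$, and let $H^\B(\theta)$ be the
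restriction of $H(\theta)$. Suppose that $\Lambda^\B(\theta)$ is irreducible. Denote
by $\mu^\B(\theta)$ its invariant distribution, and by $\Q^\B_\theta$ the law of
the observations in this submodel in the stationary regime. The
\emph{signature} of the submodel is the finite vector
$$
\m^\B(\theta):=\Big(\mu^\B(\theta)^*A_1\cdots A_p\one:\quad 0\le p\le 2d-1,\quad
A_j\in\{\Lambda^\B(\theta),H^\B(\theta)\}\Big),
$$
indexed by words in two letters. Here $*$ is transposition and $\one$ is the
vector of ones. A \emph{closed class} will mean a closed communicating class.
Let $\s_1,\dots,\s_r$ be the closed classes of $\Lambda(\theta_0)$; we abbreviate
the superscript $\s_k$ to $k$. The generator $\Lambda^k(\theta)$ remains
irreducible for $\theta$ near $\theta_0$, although $\s_k$ need not remain closed
for $\Lambda(\theta)$. Our assumptions are:
\begin{enumerate}
\renewcommand{\theenumi}{a-\arabic{enumi}}
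\item\label{a-1} $\Lambda$, $h$ and $\nu$ are continuous on $\bar\varTheta$, and
$\Lambda$ and $h$ are of class $C^2$ in $\varTheta$;
\item\label{a-2} $\m^\B(\theta)\ne\m^k(\theta_0)$ for every $k$, every
$\theta\in\bar\varTheta\setminus\{\theta_0\}$ and every closed class $\B$ of
$\Lambda(\theta)$;
\item\label{a-3} for every $k$, the Jacobian of $\theta\mapsto\m^k(\theta)$ at
$\theta_0$ has rank $n$.
\end{enumerate}

We now describe the limit of $Z_T$. Let $\kappa$ be the index of the class in
which $S$ is absorbed, and put
$$
\alpha_k(i):=\P_{\theta_0}(\kappa=k\mid S_0=i),\qquad
\rho_k:=\P_{\theta_0}(\kappa=k\mid X_t,\ t\ge0).
$$
For $u\in\Real^n$, with $\partial_u$ the derivative in direction $u$, set
\begin{equation}\label{q}
q_{kl}(u):=\tfrac12\,\mu^k(\theta_0)^*\,\partial_u^2\Lambda(\theta_0)\,\alpha_l .
\end{equation}
The rates out of $\s_k$ attain their minimum at $\theta_0$, so $q(u)$ is a
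generator on $\{1,\dots,r\}$.

Write $k\sim l$ if $\m^k(\theta_0)=\m^l(\theta_0)$. By Lemma \ref{lem-sig} this
means that $\Q^k_{\theta_0}=\Q^l_{\theta_0}$. Let $b^k_t(\theta)$ be the filtering
estimate of $h(S_t)$ in the $k$-th submodel, computed from the infinite past.
Its gradient $\dot b^k_t$ at $\theta_0$ exists by Lemma \ref{lem-filter}. Define
$$
I_{kl}:=\E_{\Q^k_{\theta_0}}\dot b^k_0\,\dot b^{l*}_0\quad\text{if }k\sim l,
\qquad I_{kl}:=0\quad\text{otherwise}.
$$
Then $I_k:=I_{kk}$ is the Fisher information of the $k$-th submodel. Let
$(W^1,\dots,W^r)$ be a Brownian motion in $(\Real^n)^r$, independent of $\rho$,
with $\E W^k_vW^{l*}_v=vI_{kl}$. Put
\begin{equation}\label{z}
z_k(u):=\hat\E_k\Big[\exp\Big(\int_0^1u^*dW^{\sigma_v}_v
-\frac12\int_0^1u^*I_{\sigma_v}u\,dv\Big);\ \sigma_v\sim k\ \text{ for all }v\le1\Big].
\end{equation}
Here $W$ is frozen, and $\hat\E_k$ averages over a Markov chain $\sigma$ with
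generator $q(u)$ and $\sigma_0=k$. The first integral is a finite sum of
increments. Finally,
$$
Z(u):=\sum_{k=1}^r\rho_kz_k(u).
$$

\begin{thm}\label{thm}
Assume \eqref{a-1}--\eqref{a-3}. Then each $I_k$ is positive definite and the
following holds.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item\label{t-1} There are $C,c>0$ such that
$$
\P_{\theta_0}\big(|\hat u_T|\ge R\big)\le Ce^{-cR^2},\qquad T>0,\ R>0.
$$
\item\label{t-2} $Z_T$ converges weakly to $Z$ in $C(\Real^n)$, and $Z$ vanishes
at infinity. Every weak limit point of $(Z_T,\hat u_T)$ has the form
$(Z,\hat u)$, where $\hat u$ maximizes $Z$. If this maximizer is a.s.\ unique, then
\begin{equation}\label{mom}
\lim_{T\to\infty}\E_{\theta_0}f(\hat u_T)=\E f(\hat u)
\end{equation}
for every continuous $f$ with $f(u)=O(e^{c'|u|^2})$ for some $c'<c$.
\item\label{t-3} Suppose that $\m^1(\theta_0),\dots,\m^r(\theta_0)$ are distinct,
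as is the case when $r=1$. Then \eqref{mom} holds with
$$
\hat u=(I_\kappa+\Gamma_\kappa)^{-1}I_\kappa^{1/2}\zeta,
$$
where $\zeta$ is a standard Gaussian vector independent of $\kappa$, and
$$
\Gamma_k:=\sum_{i\in\s_k}\sum_{j\notin\s_k}\mu^k_i(\theta_0)\big(1-\alpha_k(j)\big)
\nabla^2\lambda_{ij}(\theta_0)\ge0.
$$
\item\label{t-4} Let $\K\subset\varTheta$ be compact. Suppose that for every
$\theta_0\in\K$ the generator $\Lambda(\theta_0)$ is irreducible and \eqref{a-2},
\eqref{a-3} hold. Then $C$ and $c$ can be chosen independently of
$\theta_0\in\K$, and \eqref{mom} holds uniformly on $\K$, with
$\hat u\sim N(0,I(\theta_0)^{-1})$ and $I(\theta_0):=I_1$.
\end{enumerate}
\end{thm}

\begin{rem}
Part \eqref{t-4} contains Theorem 1.1 of \cite{Ch}. Indeed, if two signatures
agree, so do the stationary observation laws and hence the stationary filtering
estimates. The identifiability function $g(\theta_0,\theta)$ of \cite{Ch} then
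vanishes. So the identifiability condition of \cite{Ch} implies \eqref{a-2}. The
limits defining the Fisher information in \cite{Ch} exist automatically by Lemmas
\ref{lem-filter} and \ref{lem-lln}, and its positivity is equivalent to
\eqref{a-3} by Lemma \ref{lem-sig}.
\end{rem}

\begin{rem}
If $\nu$ has positive entries on $\bar\varTheta$, then \eqref{a-2} is necessary for
consistent estimation. Indeed, if it fails at $\theta$, the laws of $X$ under $\P_\theta$
and $\P_{\theta_0}$ dominate a positive multiple of one probability measure, and no
estimator is consistent at both points.
\end{rem}

\begin{rem}
The matrix $\Gamma_k$ vanishes if $r=1$, or if $\s_k$ stays closed near $\theta_0$.
In general, under $\theta_0+u/\sqrt T$ the chain can move to another class before
time $T$ with nonvanishing probability. The absence of such a move is evidence
against large $u$, and $\Gamma_k$ measures this evidence. When it is present,
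$\E Z(u)<1$: the local alternatives are not contiguous to $\P_{\theta_0}$, and the
model is not locally asymptotically mixed normal.
\end{rem}

\subsection{Ergodic versus non-ergodic signals}
In discrete time the likelihood theory of hidden Markov models begins with Baum
and Petrie \cite{BP}. Consistency was extended by Leroux \cite{L} and by Douc,
Moulines, Olsson and van Handel \cite{DMOH}. Asymptotic normality was extended by
Bickel, Ritov and Ryd\'en \cite{BRR} and by Douc, Moulines and Ryd\'en
\cite{DMR}. In all these works the true signal is ergodic.

In continuous time the closest result is \cite{Ch}. Khasminskii and Kutoyants
\cite{KK} constructed an efficient one-step estimator for a two-state chain with
two unknown rates, bounded from below. Cheng \cite{Che} recently proved local
asymptotic normality for hidden switching diffusions. His observation model is
more general than ours, but all the switching rates are again bounded away from
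zero.

The closest non-ergodic result that we know is due to Benoist, Gamboa and
Pellegrini \cite{BGP}. They prove local asymptotic mixed normality for mixtures of
multinomial sequences, that is, for a hidden state which never moves, whatever
the parameter. In Theorem \ref{thm} the classes have their own dynamics and may
communicate under neighboring parameter values. This produces the term $\Gamma_k$
and the chain $\sigma$.

Several ingredients of the proof are known. The generator \eqref{q} is the usual
aggregated generator of a chain with two time scales \cite{YZ}. The corresponding
approximation of the filter was studied by Zhang, Yin and Moore \cite{ZYM}. Here
the fast dynamics is not averaged out in the observations, and it determines
$I_{kl}$. Filter stability by Birkhoff's contraction is due to Atar and Zeitouni
\cite{AZ}; see also \cite{LM}. Finite differences are used in \cite{Che} to pass
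from the filter to its derivatives, as in Lemma \ref{lem-filter} below. Finite tests
for the equality of two hidden Markov laws go back to Blackwell and Koopmans
\cite{BK}; see \cite{La} for continuous time. Douc \cite{D} showed, in discrete time
and for uniformly positive kernels, that nonsingularity of the Fisher information
can be decided on a finite horizon. Lemma \ref{lem-sig} is a version of these last two
facts.

The new steps are Proposition \ref{prop-lim}, which identifies the limit of the
likelihood for an arbitrary generator, and Lemma \ref{lem-hel}, which deduces a
global Hellinger bound from that local limit. Together with the complex variable
estimate of Lemma \ref{lem-grad}, they make filter stability unnecessary outside the
irreducible submodels.

Section \ref{sec-ih} reduces the theorem to two properties of $Z_T$, which are
proved in Section \ref{sec-proof}. Section \ref{sec-ex} gives examples, and
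Section \ref{sec-dis} discusses the limits of the result.

\subsection*{Notations and conventions}
The constants $C,c>0$ may change from line to line. Vectors on a subset of $\s$
are extended by zero, and $e_i$ is the $i$-th basis vector. Weak convergence is
denoted by $\Rightarrow$; in $C(\Real^n)$ it means weak convergence of the
restrictions to every closed ball. Paths $X$ are indexed by $\Real$. The
$\sigma$-field $\F_{s,t}$ is generated by the increments on $[s,t]$,
$\F_t:=\F_{-\infty,t}$, and $\tau_t$ is the time shift of the increments. The laws
$\Q^\B_\theta$ are invariant and ergodic under $\tau$. Under $\P_{\theta,x}$, the
path at negative times is independent of everything else, and is Brownian unless
another law is specified. Expectation under the Wiener measure is $\E_\circ$.

\section{Reduction to the likelihood process}\label{sec-ih}

As in \cite{Ch}, we follow the method of Ibragimov and Khasminskii \cite{IH}. The
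following elementary form of it is enough.

\begin{prop}\label{prop-ih}
Let $T\to\infty$ along a sequence, and let $\theta_0$, which may depend on $T$,
converge to a point of $\varTheta$. Suppose that $Z_T\Rightarrow Z$ in $C(\Real^n)$ and
\begin{equation}\label{tail}
\E_{\theta_0}\sup_{u\in\mathbb U_T,\ |u|\ge R}\sqrt{Z_T(u)}\le Ce^{-cR^2},\qquad R\ge1.
\end{equation}
Then the conclusions \eqref{t-1} and \eqref{t-2} of Theorem \ref{thm} hold along
this sequence. The bound in \eqref{t-1} uses only \eqref{tail}.
\end{prop}

\begin{proof}
Since $Z_T(\hat u_T)\ge Z_T(0)=1$, the Markov inequality gives \eqref{t-1}. Hence
$(Z_T,\hat u_T)$ is tight and $f(\hat u_T)$ is uniformly integrable. By Fatou's
lemma on annuli, $Z$ also satisfies \eqref{tail}, so it vanishes at infinity. For each
rational vector $u'$, the inequality $Z_T(\hat u_T)\ge Z_T(u')$ passes to any weak
limit. Thus $\hat u$ maximizes $Z$. If the maximizer is unique, all limit points
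have the same law.
\end{proof}

\section{The proof}\label{sec-proof}

Assumption \eqref{a-1} is in force throughout. Assumptions \eqref{a-2} and
\eqref{a-3} are used only in Section \ref{sec-final}.

\subsection{Preliminary results}
For $s\le t$ define the matrix $M_{s,t}=M_{s,t}(\theta)$ by
\begin{multline}\label{M}
M_{s,t}(i,j)=\sum_{N\ge0}\ \sum_{i_0,\dots,i_N}\ \prod_{p=1}^N\lambda_{i_{p-1}i_p}
\int\exp\Big\{\sum_{p=0}^N\Big[h_{i_p}(X_{t_{p+1}}-X_{t_p})\\
+\big(\lambda_{i_pi_p}-\tfrac12h_{i_p}^2\big)(t_{p+1}-t_p)\Big]\Big\}dt_1\cdots dt_N .
\end{multline}
Here $i_0=i$, $i_N=j$, consecutive states differ, and
$s=t_0<t_1<\dots<t_{N+1}=t$. This is the Cameron--Martin density, integrated over
the paths of the chain from $i$ to $j$. For each continuous $X$ it is an entire
function of $(\lambda_{ij})_{i\ne j}$ and $h$. It satisfies
$M_{s,t}M_{t,t'}=M_{s,t'}$ and the Zakai equation
$dM_{s,t}=M_{s,t}(\Lambda dt+HdX_t)$. The likelihood and the filter are
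(see \cite{LS})
$$
L_T(\theta;x)=x^*M_{0,T}\one,\qquad
\pi_{s,t}(\theta;x)=\frac{M_{s,t}^*x}{x^*M_{s,t}\one},
$$
and $dL_t=L_t\,h^*\pi_{0,t}\,dX_t$.

Since the Zakai equation is linear, all the moments of $M_{s,t}$ under the Wiener measure
are bounded when $t-s$ and the complex coefficients are bounded. By Cauchy's formula the
same is true of its derivatives in the coefficients and of their local suprema.
This justifies the differentiations under expectations below.

Our first estimate concerns long intervals and arbitrary generators. We use the
coordinates
$$
\phi(\theta):=\Big(\big(\sqrt{\lambda_{ij}(\theta)}\big)_{i\ne j},\ h(\theta)\Big)\in\Real^{d^2}.
$$
Then $L_T(\theta;e_i)=F^i_T(\phi(\theta))$, where $F_T^i$ is entire on
$\mathbb C^{d^2}$.

\begin{lem}\label{lem-grad}
The map $\phi$ is locally Lipschitz in $\varTheta$. For all $\phi_0\in\Real^{d^2}$,
$T>0$ and $R\ge1$,
$$
\E_\circ\sup\big\{|\nabla F^i_T(\phi)|:\ \phi\in\Real^{d^2},\ |\phi-\phi_0|\le R/\sqrt T\big\}
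\le CR^{d^2}\sqrt T,
$$
where $C$ depends only on $d$.
\end{lem}

\begin{proof}
Let $\lambda$ be one of the rates, and let $\theta$ range over a compact subset of
$\varTheta$. For a large constant $A$, Taylor's formula gives
$$
0\le\lambda\big(\theta-\nabla\lambda(\theta)/A\big)\le\lambda(\theta)-|\nabla\lambda(\theta)|^2/(2A).
$$
So the gradient of $\sqrt{\lambda+\eps}$ is bounded uniformly in $\eps>0$, which
proves the first (classical) claim.

Let $\phi=(a,h)$ be complex and $\lambda_{ij}=a_{ij}^2$. We have
$$
-\operatorname{Re}(a_{ij}^2)=-|a_{ij}|^2+2(\operatorname{Im}a_{ij})^2,\qquad
-\operatorname{Re}(h_i^2)=-(\operatorname{Re}h_i)^2+(\operatorname{Im}h_i)^2.
$$
Taking absolute values inside \eqref{M} therefore yields
$$
|F^i_T(a,h)|\le e^{2T|\operatorname{Im}\phi|^2}F^i_T\big((|a_{ij}|),\operatorname{Re}h\big).
$$
The last factor is a probability density, so
$\E_\circ|F^i_T(\phi)|\le e^{2T|\operatorname{Im}\phi|^2}$. Consider a polydisc of radius
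$1/\sqrt T$ with a real center. By Cauchy's formula, the supremum of $|\nabla F^i_T|$ on it
is at most $C\sqrt T$ times the average of $|F^i_T|$ over the concentric torus of
radius $2/\sqrt T$. Its expectation is thus at most $C\sqrt T$. The ball in the
statement is covered by $CR^{d^2}$ such polydiscs.
\end{proof}

In the next two lemmas $U\subset\varTheta$ is a closed ball on which
$\Lambda(\theta)$ is irreducible. We write $\mu(\theta)$ and $\Q_\theta$ for
$\mu^\s(\theta)$ and $\Q^\s_\theta$, and set
$b_{s,t}(\theta):=h(\theta)^*\pi_{s,t}(\theta;\mu(\theta))$. The lemmas will also
be applied to the submodels on $\s_k$.

Let $\bar h=\max_{\theta,i}|h_i(\theta)|$. Denote by $\mathcal P$ the set of laws of
processes $dX_t=\beta_tdt+dB_t$, $t\in\Real$, where $\beta$ is independent of $B$
and $|\beta|\le\bar h$. This set is shift invariant and contains all the observation laws
used in the paper. Put $\|\xi\|:=\sup_{\P\in\mathcal P}(\E_\P|\xi|^4)^{1/4}$.

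\begin{lem}\label{lem-filter}
There are $\F_t$-measurable $\pi_t(\theta)=\pi_0(\theta)\circ\tau_t$ and
$\dot b_t(\theta)=\dot b_0(\theta)\circ\tau_t$ with the following properties. Let
$b_t(\theta):=h(\theta)^*\pi_t(\theta)$. For $\theta,\eta\in U$ and $s\le t$ we have
$\|\dot b_t(\theta)\|\le C$ and
\begin{align}
&\big\|\sup\nolimits_x|\pi_{s,t}(\theta;x)-\pi_t(\theta)|\big\|\le Ce^{-c(t-s)},\label{forget}\\
&\big\|\nabla b_{s,t}(\theta)-\dot b_t(\theta)\big\|\le Ce^{-c(t-s)},\qquad
\big\|\nabla^2b_{s,t}(\theta)\big\|\le C(1+t-s)^2,\label{dforget}\\
&\big\|b_t(\theta)-b_t(\eta)-(\theta-\eta)^*\dot b_t(\eta)\big\|\le C|\theta-\eta|^{3/2}.\label{taylor}
\end{align}
The bounds \eqref{dforget} also hold if $\mu(\theta)$ is replaced by a fixed
distribution in the definition of $b_{s,t}$.
\end{lem}

\begin{proof}
We work on a slightly larger ball. Let $t-s\le2$, and let $F\ge0$ be
$\F_{s,t}$-measurable. Conditioning on $\beta$ and using the Cameron--Martin formula
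and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{cond}
\E_\P(F\mid\F_s)\le e^{\bar h^2}(\E_\circ F^2)^{1/2},\qquad \P\in\mathcal P.
\end{equation}
Let $\omega$ be the oscillation of $X$ on $[s,t]$. The term $N=0$ in \eqref{M} gives
$M_{s,t}(i,i)\ge ce^{-C\omega}$. If $1\le t-s\le2$, the terms $N<d$ and irreducibility
give $M_{s,t}(i,j)\ge ce^{-C\omega}$ for all $i,j$. On such an interval, therefore, the entries
of $M_{s,t}$, their reciprocals and their first two derivatives in $\theta$ have
conditional moments of all orders, given $\F_s$, bounded by constants.

Call a unit interval good if all the entries of its matrix lie in $[1/A,A]$. For
large $A$, each unit interval is good with conditional probability at least $1/2$,
given the past. We use Birkhoff's theorem \cite[Ch.~3]{Se}. A positive matrix does
not expand Hilbert's projective metric. If its entries lie in $[1/A,A]$, its image
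has diameter at most $4\log A$, and it contracts the metric by the factor
$\chi=\tanh(\log A)<1$. Consequently
$$
\sup\nolimits_{x,y}|\pi_{s,t}(\theta;x)-\pi_{s,t}(\theta;y)|\le C\chi^N,
$$
where $N$ counts the good intervals among $\lfloor t-s\rfloor$ consecutive ones in
$[s,t]$. Also $\E_\P\chi^N\le((1+\chi)/2)^{\lfloor t-s\rfloor}$. Thus
$\pi_{-j,0}(\theta;x)$ converges as $j\to\infty$, in $\|\cdot\|$ and a.s.\ under
every $\P\in\mathcal P$. Its limit $\pi_0(\theta)$ satisfies \eqref{forget}.

For $t-s\ge1$, split $[s,t]$ into $\lfloor t-s\rfloor$ intervals with lengths in
$[1,2]$. Let $\xi_p$ be the maximum of $|\nabla g|/g+(|\nabla^2g|/g)^{1/2}$ over the
entries $g$ of the $p$-th matrix. Each entry $g$ of $M_{s,t}$ is a sum of products of
such entries. Hence $|\nabla g|\le g\sum_p\xi_p$ and
$|\nabla^2g|\le g(\sum_p\xi_p)^2$. The vector $\mu(\theta)$ is positive and $C^2$, so the
quotient rule gives
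$$
\|\nabla^jb_{s,t}\|\le C(1+t-s)^j,\qquad j=1,2.
$$
For $t-s<1$ the same bounds follow from the lower bound on the diagonal of $M_{s,t}$.

Now let $s-1\le s'\le s$ and $g=b_{s',t}-b_{s,t}$. For $\theta\in U$ and small
$\eps$, Taylor's formula with step $\eps$ gives
$$
\|\nabla g(\theta)\|\le C\eps^{-1}\sup\|g\|+C\eps\sup\|\nabla^2g\|
\le C\eps^{-1}e^{-c(t-s)}+C\eps(1+t-s)^2 .
$$
Take $\eps$ proportional to $e^{-c(t-s)/2}$. Then $\nabla b_{s,t}$ converges at an
exponential rate as $s\to-\infty$, and we call the limit $\dot b_t$. This proves
\eqref{dforget}. For a fixed initial distribution $x$, apply the same argument to
$g=h^*\pi_{s,t}(\cdot\,;x)-b_{s,t}$.

Finally, by \eqref{dforget},
$$
\|\dot b_t(\theta)-\dot b_t(\eta)\|\le C\inf_{a\ge1}\big(e^{-ca}+a^2|\theta-\eta|\big)
\le C|\theta-\eta|^{1/2}.
$$
Integrate $\nabla b_{s,t}$ along the segment from $\eta$ to $\theta$ and let
$s\to-\infty$ to obtain \eqref{taylor}.
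\end{proof}

By \eqref{forget}, $\pi_t(\theta)$ is continuous in $\theta$ in the norm $\|\cdot\|$,
and $\pi_t=\pi_{s,t}(\theta;\pi_s)$. So $\pi_t$ has positive entries, and
\begin{equation}\label{ell}
\pi_s^*M_{s,t}=\ell_{s,t}\,\pi_t^*,\qquad
\ell_{s,t}(\theta):=\exp\Big(\int_s^tb_v(\theta)dX_v-\frac12\int_s^tb_v(\theta)^2dv\Big).
\end{equation}
Under $\Q_\theta$, martingale convergence shows that $\pi_t(\theta)$ is the
conditional distribution of $S_t$ given $\F_t$. In particular, its mean is
$\mu(\theta)$, and $b_t(\theta)$ is the drift of $X$ in the filtration $(\F_t)$.
Moreover, $\ell_{s,t}(\theta)$ is the conditional density of the increments on $[s,t]$,
given $\F_s$. Put $I(\theta):=\E_{\Q_\theta}\dot b_0(\theta)\dot b_0(\theta)^*$.

\begin{lem}\label{lem-lln}
Let $\eta_T\to\eta$ in $U$, and let $y_T$ be arbitrary distributions. Let $F$ be a
bounded function of the increments on a bounded interval. Then, in
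$L^1(\P_{\eta_T,y_T})$,
$$
\frac1T\int_0^TF\circ\tau_t\,dt\to\E_{\Q_\eta}F,\qquad
\frac1T\int_0^T\dot b_t(\eta_T)\dot b_t(\eta_T)^*dt\to I(\eta).
$$
The function $I$ is continuous on $U$.
\end{lem}

\begin{proof}
The chain mixes exponentially fast, uniformly on $U$. The first average thus has
variance $O(1/T)$ and mean $\E_{\Q_{\eta_T}}F+O(1/T)$. By Scheff\'e's lemma,
$\E_{\Q_\theta}F$ is continuous in $\theta$. This proves the first limit. By
\eqref{dforget}, for $a\ge1$,
$$
\|\dot b_t(\eta_T)-\nabla b_{t-a,t}(\eta)\|\le C(e^{-ca}+a^2|\eta_T-\eta|).
$$
The other two claims follow from the first by truncating $\nabla b_{-a,0}(\eta)$,
whose fourth moment is bounded, and letting $a\to\infty$.
\end{proof}

\begin{lem}\label{lem-sig}
Two irreducible submodels, possibly at different parameter values, have the same
stationary observation law if and only if their signatures agree. Otherwise the laws
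differ already on $\F_{0,1}$. Moreover, $u^*I_ku=0$ if and only if
$\partial_u\m^k(\theta_0)=0$.
\end{lem}

\begin{proof}
We drop the superscripts. Iterating the Zakai equation gives the Wiener chaos
expansion of the stationary likelihood $L_T=\mu^*M_{0,T}\one$:
\begin{equation}\label{chaos}
L_T=1+\sum_{p\ge1}\int\mu^*He^{(t_2-t_1)\Lambda}H\cdots
e^{(t_p-t_{p-1})\Lambda}H\one\ dX_{t_1}\cdots dX_{t_p},
\end{equation}
with integration over $0<t_1<\dots<t_p<T$. The kernels are analytic in the time
differences. Their Taylor coefficients are, up to factorials, the numbers
$\mu^*A_1\cdots A_j\one$ for the words which begin and end with $H$. All other nonempty
words give zero, since $\mu^*\Lambda=0$ and $\Lambda\one=0$. So, for any $T>0$, two
stationary likelihoods agree if and only if the values of all words agree.
Similarly, $\partial_uL_T=0$ if and only if the derivatives of all these values vanish.

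A function of words of the form $x^*A_1\cdots A_jy$, with matrices of size $N$,
vanishes identically if it vanishes for $j\le N-1$. Indeed, the spans of the vectors
$A_1\cdots A_jy$, $j\le p$, increase strictly with $p$ until they stabilize. The
difference of the values in two submodels has this form with block diagonal
matrices. The derivative has this form with the matrices
$\left(\begin{smallmatrix}A&\partial_uA\\0&A\end{smallmatrix}\right)$. In both cases
$N\le2d$. This proves the first claim. It also shows that, for any $T>0$,
$\partial_u\m=0$ is equivalent to $\partial_uL_T=0$.

The score is $\Delta_T:=\partial_u\log L_T=\int_0^T\partial_ub_{0,t}\,(dX_t-b_{0,t}dt)$.
Under $\Q=\Q_{\theta_0}$ it has zero mean and variance
$\int_0^T\E_\Q(\partial_ub_{0,t})^2dt$. By \eqref{dforget} this variance is
$Tu^*Iu+O(1)$. Hence $\partial_u\m=0$ implies $u^*Iu=0$. Conversely, let $u^*Iu=0$,
and let $F$ be bounded and $\F_{0,1}$-measurable. By mixing,
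$$
N\,\partial_u\E_{\Q_\theta}F\big|_{\theta_0}
=\mathrm{Cov}_\Q\Big(\sum_{j=0}^{N-1}F\circ\tau_j,\ \Delta_N\Big)=O(\sqrt N).
$$
Thus $\E_\circ F\,\partial_uL_1=0$ for all such $F$, and $\partial_uL_1=0$.
\end{proof}

\subsection{The limit of the likelihood}
Fix an equivalence class $\A\subseteq\{1,\dots,r\}$ of the relation $\sim$, and let
$\Q$ be the common law $\Q^k_{\theta_0}$, $k\in\A$. Until the end of the proof of
Proposition \ref{prop-lim} we work under $\Q$. An omitted parameter is $\theta_0$, and
$o_\Q(1)$ denotes terms which tend to zero in $\Q$-probability.

The drift $b^k_t$ and the conditional density $\ell^k_{s,t}$ are determined by $\Q$.
They do not depend on $k\in\A$, and we denote them by $b_t$ and $\ell_{s,t}$. The process
$\bar B_t=X_t-\int_0^tb_sds$ is an $(\F_t)$-Brownian motion.

\begin{lem}\label{lem-D}
Let $k\in\A$ and $i\in\s$. Under $\P_{\theta_0,e_i}$, let the path at negative times
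have law $\Q$. Then the measure $\P_{\theta_0,e_i}(X\in\cdot\,,\kappa=k)$ has a
density $D(i,k)$ with respect to $\Q$, and
\begin{equation}\label{Dmean}
\E_\Q\big(D(i,k)\mid\F_0\big)=\alpha_k(i).
\end{equation}
Furthermore, as $t\to\infty$,
\begin{equation}\label{ct}
c_t:=\min_{j\in\s_k}\frac{M_{0,t}(i,j)}{\ell_{0,t}\,\pi^k_t(j)}\ge D(i,k)-o_\Q(1).
\end{equation}
\end{lem}

\begin{proof}
Fix $a>0$ and let $x=(M_{0,a}(i,j))_{j\in\s_k}$. For $t\ge a$, the density of
$\P_{\theta_0,e_i}(X\in\cdot\,,S_a\in\s_k)$ with respect to $\Q$ on $\F_t$ is
$$
D^a_t:=\frac{x^*M^k_{a,t}\one}{\ell_{0,t}}\le\max_{j\in\s_k}\frac{x_j}{\ell_{0,a}\,\pi^k_a(j)},
$$
where the inequality follows from \eqref{ell}. This nonnegative martingale is
bounded by a finite $\F_a$-measurable variable, so it is uniformly integrable. Its
limit $D^a$ is the density on the whole $\sigma$-field. As $a\to\infty$, the
variables $D^a$ increase to the required density $D(i,k)$. Since the past is
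independent of $\kappa$ and has law $\Q$, \eqref{Dmean} holds.

On $\{x\ne0\}$ we have, for $j\in\s_k$,
$$
M_{0,t}(i,j)/\ell_{0,t}\ge D^a_t\ \pi^k_{a,t}(\theta_0;x/x^*\one)(j).
$$
The variable $\pi^k_t(j)$ is positive and its law does not depend on $t$. So
\eqref{forget} gives $c_t\ge D^a-o_\Q(1)$. This is trivially true on $\{x=0\}$. Let
$a\to\infty$.
\end{proof}

For $k\in\A$ and $0\le v\le1$ put
$$
W^k_T(v):=\frac1{\sqrt T}\int_0^{Tv}\dot b^k_t\,d\bar B_t .
$$
By the ergodic theorem the brackets of these continuous martingales converge a.s.\
to $vI_{kl}$. The martingale central limit theorem \cite[Ch.~VIII]{JS} gives
$W_T\Rightarrow W=(W^k)_{k\in\A}$ in $C[0,1]$. The same is true conditionally on any
event of positive probability in $\F_s$, because the integral over $[0,s]$ is
negligible. Such events generate the whole $\sigma$-field. Hence
\begin{equation}\label{fclt}
(D,W_T)\Rightarrow(D,W),\qquad\text{with $W$ independent of $D$.}
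\end{equation}

Fix $u\in\Real^n$, let $\theta_T=\theta_0+u/\sqrt T$, and set
$$
G^k_T(v,v'):=\exp\Big(u^*\big(W^k_T(v')-W^k_T(v)\big)-\tfrac12(v'-v)u^*I_ku\Big).
$$
Let $\tilde\Lambda(\theta)$ be the generator obtained from $\Lambda(\theta)$ by
deleting all transitions out of each of the sets $\s_1,\dots,\s_r$. Its restriction to
$\s_k$ is $\Lambda^k(\theta)$, and $\tilde\Lambda(\theta_0)=\Lambda(\theta_0)$. Let
$\tilde M_{s,t}$ be the matrix \eqref{M} of the pair
$(\tilde\Lambda(\theta_T),h(\theta_T))$. Write $D_s:=D\circ\tau_s$.

\begin{lem}\label{lem-seg}
For fixed $0\le v<v'\le1$, with $s=Tv$ and $t=Tv'$, we have entrywise
$$
\tilde M_{s,t}/\ell_{s,t}\ge\sum_{k\in\A}G^k_T(v,v')\,D_s(\cdot,k)\,\pi^{k*}_t-o_\Q(1).
$$
\end{lem}

\begin{proof}
Only the entries $(i,j)$ with $j\in\s_k$, $k\in\A$, need to be considered. Fix $a>0$ and put
$$
c_{a,T}:=\min_{j'\in\s_k}\frac{\tilde M_{s,s+a}(i,j')}{\ell_{s,s+a}\,\pi^k_{s+a}(\theta_T)(j')}.
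$$
By stationarity and continuity in $\theta$, $c_{a,T}=c_a\circ\tau_s+o_\Q(1)$. Keep only
the paths which are in $\s_k$ at time $s+a$, and apply \eqref{ell} to the $k$-th
submodel at $\theta_T$. This gives
$$
\frac{\tilde M_{s,t}(i,j)}{\ell_{s,t}}\ge c_{a,T}\,
\frac{\ell^k_{s+a,t}(\theta_T)}{\ell_{s+a,t}}\,\pi^k_t(\theta_T)(j).
$$
The logarithm of the middle factor is
$\int_{s+a}^t\delta\,d\bar B-\frac12\int_{s+a}^t\delta^2$, where
$\delta=b^k(\theta_T)-b$. By \eqref{taylor},
$\E_\Q\int_0^T(\delta-u^*\dot b^k/\sqrt T)^2\le CT^{-1/2}$. Together with the ergodic
theorem, this shows that the middle factor is $G^k_T(v,v')+o_\Q(1)$. The last factor is
$\pi^k_t(j)+o_\Q(1)$. The variables $G^k_T(v,v')$ are tight, so it remains to let
$a\to\infty$ and to use \eqref{ct} and stationarity.
\end{proof}

\begin{prop}\label{prop-lim}
Let $Y^i_T(u):=L_T(\theta_0+u/\sqrt T;e_i)/\ell_{0,T}$. Under $\Q$,
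$$
Y^i_T(\cdot)\Rightarrow\sum_{k\in\A}D(i,k)z_k(\cdot)\qquad\text{in }C(\Real^n),
$$
jointly for all $i\in\s$ and jointly with $D$. In the limit, $(z_k)_{k\in\A}$ is
independent of $D$.
\end{prop}

\begin{proof}
Fix $u$ and $i$. We bound $Y^i_T(u)$ from below, and then show that the lower bound
carries all the mass that is seen under $\Q$.

\emph{Step 1: the rare transitions.}
Each deleted rate vanishes at $\theta_0$ together with its gradient, so
$T(\Lambda-\tilde\Lambda)(\theta_T)$ has a limit. For a large constant $\gamma$ and large $T$,
the matrices
$$
J_T:=\Id+\frac T\gamma(\Lambda-\tilde\Lambda)(\theta_T)
$$
are stochastic and converge to a matrix $J$. Since $\alpha_l$ is constant on $\s_k$, we have
$\mu^{k*}\tilde\Lambda(\theta)\alpha_l=0$ for all $\theta$. Therefore
\begin{equation}\label{Jbar}
\bar J_{kl}:=\mu^{k*}J\alpha_l=\delta_{kl}+q_{kl}(u)/\gamma,\qquad 1\le k,l\le r.
\end{equation}
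The chain with generator $\Lambda(\theta_T)$ can be obtained by running
$\tilde\Lambda(\theta_T)$ and applying the kernel $J_T$ at the points of a Poisson
process of rate $\gamma/T$. Let $dv$ be the uniform probability on
$\Sigma_p=\{0<v_1<\dots<v_p<1\}$, and put $v_0=0$, $v_{p+1}=1$ and $t_j=Tv_j$. Then
\begin{equation}\label{poisson}
Y^i_T(u)=\sum_{p\ge0}e^{-\gamma}\frac{\gamma^p}{p!}\,\xi_{T,p},\qquad
\xi_{T,p}:=\int_{\Sigma_p}y_T(v)dv,
\end{equation}
where
$$
y_T(v):=e_i^*\tilde M_{t_0,t_1}J_T\tilde M_{t_1,t_2}\cdots J_T\tilde M_{t_p,t_{p+1}}\one\big/\ell_{0,T}.
$$
Let $\P^v_T$ be the law of the model in which $J_T$ is applied at the fixed times
$t_1,\dots,t_p$. As $\ell_{0,T}$ is the conditional density of $\Q$ given $\F_0$,
\begin{equation}\label{mass}
\E_\Q\big(y_T(v);\Omega\big)=\P^v_T(\Omega),\qquad\Omega\in\F_{0,T}.
\end{equation}
In particular, $\E_\Q\xi_{T,p}=1$. In Steps 2 and 3 the integer $p$ is fixed.

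\emph{Step 2: the lower bound.}
We have $\ell_{0,T}=\prod_j\ell_{t_j,t_{j+1}}$. The lower bounds of Lemma
\ref{lem-seg} are nonnegative and tight, so they can be multiplied. For each
$v\in\Sigma_p$ we get $y_T(v)\ge\psi_T(v)-o_\Q(1)$, where
$$
\psi_T(v):=\sum_{k_0,\dots,k_p\in\A}D(i,k_0)\prod_{j=1}^p\Phi_{t_j}(k_{j-1},k_j)
\prod_{j=0}^pG^{k_j}_T(v_j,v_{j+1})
$$
and $\Phi_t(k,l):=\pi^{k*}_tJD_t(\cdot,l)$. The processes $\Phi_t(k,l)$ are
nonnegative, stationary and ergodic. The vector $\pi^k_0$ is $\F_0$-measurable with
mean $\mu^k$. So \eqref{Dmean} gives $\E_\Q\Phi_0(k,l)=\bar J_{kl}$. By Lemma
\ref{lem-av} of the Appendix, $\xi_{T,p}\ge\xi'_{T,p}-o_\Q(1)$, where
$$
\xi'_{T,p}:=\sum_{k_0,\dots,k_p\in\A}D(i,k_0)\prod_{j=1}^p\bar J_{k_{j-1}k_j}
\int_{\Sigma_p}\prod_{j=0}^pG^{k_j}_T(v_j,v_{j+1})\,dv .
$$
This is a continuous function of $(D,W_T)$. By \eqref{fclt} it converges weakly to the
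same function $\xi'_p$ of $(D,W)$. The process $W$ has independent increments and is
independent of $D$, so
\begin{equation}\label{mean}
\E\xi'_p=\sum_{k_0,\dots,k_p\in\A}\alpha_{k_0}(i)\prod_{j=1}^p\bar J_{k_{j-1}k_j}.
\end{equation}

\emph{Step 3: the mass.}
For each $k\notin\A$, Lemma \ref{lem-sig} provides a bounded $\F_{0,1}$-measurable
$F_k$ with mean $1$ under $\Q^k_{\theta_0}$ and mean $0$ under $\Q$. Let
$$
\Omega_T:=\Big\{\Big|\int_0^tF_k\circ\tau_s\,ds\Big|\le\eps_TT\
\text{ for all }0\le t\le T-1\text{ and }k\notin\A\Big\}\in\F_{0,T}.
$$
By the ergodic theorem, $\Q(\Omega_T)\to1$ if $\eps_T\to0$ slowly enough. This event
does not depend on $v$.

Fix $v\in\Sigma_p$. For $\theta$ near $\theta_0$, the chain with generator
$\tilde\Lambda(\theta)$ is absorbed in the classes $\s_k$ and mixes within them at a
uniform exponential rate. Its absorption probabilities and invariant distributions
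are continuous in $\theta$. Thus
$e^{t\tilde\Lambda(\theta)}\to\sum_k\alpha_k\mu^{k*}$ as $t\to\infty$ and
$\theta\to\theta_0$. Consequently, with $\P^v_T$-probability tending to one, the chain
belongs to some class $\s_{\kappa_j}$ at the midpoint of each interval
$(t_j,t_{j+1})$, and
$$
\P^v_T(\kappa_0=k_0,\dots,\kappa_p=k_p)\to\alpha_{k_0}(i)\prod_{j=1}^p\bar J_{k_{j-1}k_j}.
$$
Suppose that $\kappa_j=k\notin\A$. On the second half of the interval the chain has
generator $\Lambda^k(\theta_T)$. By Lemma \ref{lem-lln}, the integral of
$F_k\circ\tau_s$ from the midpoint to $t_{j+1}-1$, divided by $T$, tends in
probability to $(v_{j+1}-v_j)/2>0$. On $\Omega_T$ this quantity is at most $2\eps_T$.
It follows from \eqref{mean} that $\limsup_T\P^v_T(\Omega_T)\le\E\xi'_p$. By
\eqref{mass} and Fatou's lemma in $v$,
$$
\limsup_{T\to\infty}\E_\Q\big(\xi_{T,p};\Omega_T\big)\le\E\xi'_p .
$$
Lemma \ref{lem-sch} now gives $\xi_{T,p}=\xi'_{T,p}+o_\Q(1)$.

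\emph{Step 4: conclusion.}
The tails of the series \eqref{poisson} are small in $L^1(\Q)$, uniformly in $T$. By
\eqref{Jbar}, applying $\bar J$ at the points of a Poisson process of rate $\gamma$
produces a chain with generator $q(u)$. Comparing with \eqref{z}, we get
$$
\sum_{p\ge0}e^{-\gamma}\frac{\gamma^p}{p!}\,\xi'_p=\sum_{k\in\A}D(i,k)z_k(u).
$$
All the approximations are functions of the same pair $(D,W_T)$. So the finite
dimensional distributions converge, jointly in $i$ and $u$ and jointly with $D$.
Finally, $\E_\Q(F/\ell_{0,T})=\E_\circ F$ for $\F_{0,T}$-measurable $F\ge0$. By Lemma
\ref{lem-grad}, the Lipschitz constant of $Y^i_T$ on any fixed ball is therefore bounded
in $L^1(\Q)$ as $T\to\infty$. This gives tightness in $C(\Real^n)$.
\end{proof}

For part \eqref{t-4} of the theorem we need an expansion around a moving point.

\begin{lem}\label{lem-lan}
Let $\eta_T\to\eta\in\varTheta$, where $\Lambda(\eta)$ is irreducible, and let
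$\sqrt T(\theta_T-\eta_T)\to u$. For arbitrary distributions $x_T$ and $y_T$, put
$\Xi_t=L_t(\theta_T;x_T)/L_t(\eta_T;y_T)$. Under $\P_{\eta_T,y_T}$, the variable
$\log(\Xi_T/\Xi_{T/2})$ is asymptotically normal with variance $u^*I(\eta)u/2$. If
$x_T-y_T\to0$, then
$$
\log\Xi_T=u^*\zeta_T-\tfrac12u^*I(\eta)u+o_\P(1),\qquad\zeta_T\Rightarrow N(0,I(\eta)),
$$
where $\zeta_T$ does not depend on $\theta_T$ and $x_T$.
\end{lem}

\begin{proof}
Let $\bar B$ now be the innovation process of $\P_{\eta_T,y_T}$. Then
$\log\Xi_t=\int_0^t\delta_sd\bar B_s-\frac12\int_0^t\delta_s^2ds$, where
$$
\delta_t=h(\theta_T)^*\pi_{0,t}(\theta_T;x_T)-h(\eta_T)^*\pi_{0,t}(\eta_T;y_T).
$$
By \eqref{forget} and \eqref{taylor}, the error
$\delta'_t:=\delta_t-(\theta_T-\eta_T)^*\dot b_t(\eta_T)$ satisfies
$\|\delta'_t\|\le Ce^{-ct}+CT^{-3/4}$. Hence $\E\int_{T/2}^T(\delta'_t)^2dt\to0$.

Suppose that $x_T-y_T\to0$. For each fixed $t$, $\delta_t$ then tends to zero boundedly
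for every path, and so in $L^2(\P_{\eta_T,y_T})$, since the densities $L_t(\eta_T;y_T)$
are bounded in $L^2$. In this case $\E\int_0^T(\delta'_t)^2dt\to0$.

Both claims now follow from Lemma \ref{lem-lln} and the martingale central limit
theorem, with $\zeta_T=T^{-1/2}\int_0^T\dot b_t(\eta_T)d\bar B_t$.
\end{proof}

\subsection{The proof of Theorem \ref{thm}}\label{sec-final}
We now assume \eqref{a-2} and \eqref{a-3}. By Lemma \ref{lem-sig}, each $I_k$ is
positive definite.

\begin{lem}\label{lem-hel}
For all $T>0$, all $\theta\in\bar\varTheta$ and all distributions $x$ and $y$,
\begin{equation}\label{hel}
\E_\circ\sqrt{L_T(\theta;x)L_T(\theta_0;y)}\le Ce^{-cT|\theta-\theta_0|^2}.
\end{equation}
In the setting of part \eqref{t-4}, the constants do not depend on $\theta_0\in\K$.
\end{lem}

\begin{proof}
Fix $k$. Let $\Aff_T(\theta)\le1$ be the maximum of the left hand side of \eqref{hel}
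over all $x$ and all $y$ supported on $\s_k$. By Scheff\'e's lemma the left hand side
is continuous in $(\theta,\theta_0,x,y)$, so the maximum is attained and is continuous
in $\theta$. Given the observations up to time $T$, each likelihood continues as the
likelihood started from the corresponding filter. The second of these filters stays
on $\s_k$. Hence
\begin{equation}\label{sub}
\Aff_{T+T'}(\theta)\le\Aff_T(\theta)\Aff_{T'}(\theta).
\end{equation}

\emph{Near $\theta_0$.} We claim that for some $\eps\in(0,1)$,
\begin{equation}\label{near}
\Aff_{|\theta-\theta_0|^{-2}}(\theta)\le1-\eps\qquad\text{if }0<|\theta-\theta_0|\le\eps.
\end{equation}
Suppose not. Then, along a sequence $T\to\infty$, there are unit vectors $u_T\to u$ and
distributions $x_T\to x$ and $y_T\to y$, with $y_T$ on $\s_k$, such that
\begin{equation}\label{tv}
\E_\circ\big|L_T(\theta_0+u_T/\sqrt T;x_T)-L_T(\theta_0;y_T)\big|\to0.
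\end{equation}
Let $\A$ be the equivalence class of $k$. In the notation of Proposition
\ref{prop-lim}, \eqref{tv} reads $\E_\Q|x_T^*Y_T(u_T)-y_T^*Y_T(0)|\to0$. Since $z_l(0)=1$,
the proposition gives
$$
\sum_{l\in\A}x^*D(\cdot,l)\,z_l(u)=\sum_{l\in\A}y^*D(\cdot,l)\qquad\text{a.s.}
$$
The right hand side has mean one, and $D$ is independent of $W$. Conditioning on $D$, we
find constants $p_l\ge0$ such that $\sum_{l\in\A}p_lz_l(u)=1$ a.s.

Let $\Pi$ be the mixture, with weights $p_l$, of the laws of $\sigma$ started at $l$,
restricted to the paths which stay in $\A$. Taking expectations shows that $\Pi$ is
a probability. For a fixed path $\sigma$, tilting by the exponential in \eqref{z} shifts
the centered Gaussian variable $u^*W^l_v$ by $\int_0^vu^*I_{l\sigma_s}u\,ds$. Multiply
$\sum_{l'}p_{l'}z_{l'}(u)=1$ by $(u^*W^l_v)^2$ and take expectations. This yields
$$
\int\Big(\int_0^vu^*I_{l\sigma_s}u\,ds\Big)^2\Pi(d\sigma)=0,\qquad l\in\A,\quad 0\le v\le1.
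$$
So for $\Pi$-almost every $\sigma$ the inner integral vanishes for all $l$ and $v$. But
for $l=\sigma_0$ and $v>0$ smaller than the first jump time, it equals
$v\,u^*I_lu>0$. This contradiction proves \eqref{near}. By \eqref{sub},
$$
\Aff_T(\theta)\le(1-\eps)^{\lfloor T|\theta-\theta_0|^2\rfloor}\qquad\text{if }|\theta-\theta_0|\le\eps.
$$

\emph{Away from $\theta_0$.} Let $\theta\ne\theta_0$, and suppose that $\Aff_T(\theta)=1$
for all $T$. Consider the pairs $(x,y)$, with $y$ on $\s_k$, for which $\P_{\theta,x}$ and
$\P_{\theta_0,y}$ agree on $\F_{0,T}$. They form nonempty compact sets which decrease in $T$.
So for some pair the laws agree on $\F_{0,\infty}$. Choose a closed class $\B$ of
$\Lambda(\theta)$ which is reached with positive $\P_{\theta,x}$-probability. The time
averages of a bounded $\F_{0,1}$-measurable $F$ converge to its
$\Q^k_{\theta_0}$-mean under $\P_{\theta_0,y}$. Under $\P_{\theta,x}$ they converge to its
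$\Q^\B_\theta$-mean on the event that $\B$ is reached. The two means are therefore equal,
which contradicts Lemma \ref{lem-sig} and \eqref{a-2}.

Thus the open sets $\{\theta:\Aff_T(\theta)<1\}$, which increase with $T$, cover the compact set
$\{\theta\in\bar\varTheta:|\theta-\theta_0|\ge\eps\}$. For some $T_0$, the maximum of
$\Aff_{T_0}$ on this set is less than one. By \eqref{sub}, $\Aff_T\le Ce^{-cT}$ there.
Since $\varTheta$ is bounded, we have proved
$\Aff_T(\theta)\le Ce^{-cT|\theta-\theta_0|^2}$ on $\bar\varTheta$.

\emph{General $y$.} Split $L_T(\theta_0;y)=y^*M_{0,T/2}M_{T/2,T}\one$ into $r+1$ terms,
according to whether the state at time $T/2$ is in $\s_1,\dots,\s_r$ or is transient.
The square root is subadditive. By conditioning at time $T/2$, the $k$-th term
contributes to \eqref{hel} at most the corresponding $\Aff_{T/2}(\theta)$. By the
Cauchy--Schwarz inequality, the last term contributes at most
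$\P_{\theta_0,y}(S_{T/2}\text{ is transient})^{1/2}\le Ce^{-cT}$.

\emph{Uniformity.} In the setting of \eqref{t-4} we have $\s_k=\s$. If \eqref{near} does
not hold with one $\eps$ for all $\theta_0\in\K$, then \eqref{tv} holds with $\theta_0$
replaced by some $\eta_T\to\eta\in\K$. In the notation of Lemma \ref{lem-lan}, $\Xi_T\to1$
in $L^1$, and so does its conditional expectation $\Xi_{T/2}$. This contradicts that
lemma, since $u^*I(\eta)u>0$. The covering argument applies unchanged to the compact set
of pairs $(\theta,\theta_0)\in\bar\varTheta\times\K$ with $|\theta-\theta_0|\ge\eps$.
\end{proof}

\begin{lem}\label{lem-tail}
The bound \eqref{tail} holds for all $T>0$. In the setting of part \eqref{t-4} it is
uniform in $\theta_0\in\K$.
\end{lem}

\begin{proof}
For $R\ge1$ let $\varTheta_R=\{\theta\in\bar\varTheta:R\le\sqrt T|\theta-\theta_0|\le2R\}$.
The map $\phi$ is bounded on $\bar\varTheta$ and locally Lipschitz in $\varTheta$. So
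$\phi(\varTheta_R)$ lies in a ball $V$ of radius $CR/\sqrt T$ around $\phi(\theta_0)$.
For $\eps\in(0,1]$, choose at most $C(R/\eps)^{d^2}$ points $\theta_j\in\varTheta_R$ whose
images form an $\eps/\sqrt T$-net of $\phi(\varTheta_R)$. Then
$$
\sup_{\varTheta_R}L_T(\theta)\le\sum_{i,j}L_T(\theta_j;e_i)
+\frac\eps{\sqrt T}\sum_i\sup_V|\nabla F^i_T|.
$$
Apply Lemma \ref{lem-hel} to the first sum, and the Cauchy--Schwarz inequality and
Lemma \ref{lem-grad} to the second:
\begin{align*}
\E_{\theta_0}\sup_{\varTheta_R}\sqrt{L_T(\theta)/L_T(\theta_0)}
&=\E_\circ\sup_{\varTheta_R}\sqrt{L_T(\theta)L_T(\theta_0)}\\
&\le C(R/\eps)^{d^2}e^{-cR^2}+C\big(\eps R^{d^2}\big)^{1/2}.
\end{align*}
Take $\eps=\exp(-cR^2/(2d^2))$ and sum over $R,2R,4R,\dots$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Part \eqref{t-1} follows from Lemma \ref{lem-tail} and Proposition \ref{prop-ih}.

For \eqref{t-2} it remains to show that $Z_T\Rightarrow Z$. Fix an equivalence class
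$\A$ and put $D_k^\nu=\nu(\theta_0)^*D(\cdot,k)$. By Lemma \ref{lem-D}, the law of $X$ on
$\{\kappa=k\}$ has density $D^\nu_k$ with respect to $\Q$ when $k\in\A$. When $k\notin\A$,
this law is singular to $\Q$, because distinct ergodic laws are singular on
$\F_{0,\infty}$. The independent past does not affect the posterior distribution of
$\kappa$. So on $\{\kappa\in\A\}$ the vector $\rho$ is supported on $\A$, and
$\rho_k=D^\nu_k/\sum_{l\in\A}D^\nu_l$.

The convergence in Proposition \ref{prop-lim} is joint with $D$. It therefore persists
when $\Q$ is multiplied by the integrable weight $\sum_{l\in\A}D^\nu_l$, and $W$ stays
independent of $D$. Since $\nu$ is continuous, on $\{\kappa\in\A\}$ we obtain
$$
Z_T(u)=\frac{\nu(\theta_0+u/\sqrt T)^*Y_T(u)}{\nu(\theta_0)^*Y_T(0)}
\Rightarrow\frac{\sum_{k\in\A}D^\nu_kz_k(u)}{\sum_{k\in\A}D^\nu_k}=Z(u)
\qquad\text{in }C(\Real^n).
$$
Summing over $\A$ proves \eqref{t-2}.

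In \eqref{t-3} each $\A$ is a singleton, so $\rho_k=\one_{\{\kappa=k\}}$. The event in
\eqref{z} is that $\sigma$ does not jump. Its probability is $e^{q_{kk}(u)}$, and
$q_{kk}(u)=-\frac12u^*\Gamma_ku$. Hence
$$
Z(u)=\exp\Big(u^*W^\kappa_1-\tfrac12u^*(I_\kappa+\Gamma_\kappa)u\Big).
$$
The unique maximizer is $(I_\kappa+\Gamma_\kappa)^{-1}W^\kappa_1$.

For \eqref{t-4}, take any sequence $T\to\infty$ and true values $\eta_T\to\eta$ in $\K$.
By Lemma \ref{lem-lan}, the finite dimensional distributions of $Z_T$ converge to those
of $\exp(u^*I(\eta)^{1/2}\zeta-\frac12u^*I(\eta)u)$. Under $\P_{\eta_T}$, each process
$u\mapsto L_T(\eta_T+u/\sqrt T;e_i)/L_T(\eta_T)$ has mean one. By Lemma \ref{lem-grad}, its
Lipschitz constant on a fixed ball is bounded in mean. Since $\nu$ is uniformly
continuous, $Z_T$ is tight. Lemma \ref{lem-tail} and Proposition \ref{prop-ih} show that
$\E_{\eta_T}f(\hat u_T)$ converges to $\E f(I(\eta)^{-1/2}\zeta)$. This limit is continuous
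in $\eta\in\K$, because $I$ is continuous and the limit laws inherit the uniform tail
bound. As $\K$ is compact and the sequence is arbitrary, the convergence is uniform.
\end{proof}

\section{Examples}\label{sec-ex}

\subsection{Unknown rates and levels}
Suppose that $\Lambda(\theta_0)$ is irreducible and that the entries of $h(\theta_0)$ are
distinct. Then \eqref{a-2} holds if no other $\theta\in\bar\varTheta$ gives the same pair
$(\Lambda,h)$ up to a permutation of the states. Condition \eqref{a-3} holds if the
differential of $\theta\mapsto(\Lambda,h)$ at $\theta_0$ is injective.

To see this, note that the signature contains the moments of orders $0,\dots,2d-1$ of the
measure $\sum_i\mu_i\delta_{h_i}$. These determine a measure with at most $d$ atoms. So
equality of the signatures forces $\B=\s$ and, after a permutation, the same $h$ and
$\mu$. Let $p_i$ be the Lagrange polynomials of the nodes $h_i(\theta_0)$. The signature
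also determines
\begin{equation}\label{lagr}
\mu^*p_i(H)\Lambda p_j(H)\one=\mu_i\lambda_{ij},
\end{equation}
and thus $\Lambda$. Next, if $\partial_u\m=0$, then
$$
\sum_i\big(p(h_i)\,\partial_u\mu_i+\mu_i\,p'(h_i)\,\partial_uh_i\big)=0
$$
for all polynomials $p$ of degree less than $2d$. Hermite interpolation gives
$\partial_u\mu=\partial_uh=0$. Differentiating the left hand side of \eqref{lagr} then gives
$\partial_u\Lambda=0$.

For instance, fix any strongly connected directed graph on $\s$, such as a cycle or
the graph of a birth and death chain. Let $\theta$ consist of the rates $\lambda_e$ of its
edges and the levels $h_i$, and let
$$
\varTheta=\{0<\lambda_e<A\ \text{ for all }e,\quad -A<h_1<\dots<h_d<A\}.
$$
Part \eqref{t-4} holds on every compact subset of $\varTheta$, for any continuous $\nu$.
Note that the likelihood is maximized over $\bar\varTheta$, which contains reducible and
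unidentifiable models.

\subsection{Classes which communicate away from $\theta_0$}
Let $d=2$, $\varTheta=(-\frac13,\frac13)$ and $\theta_0=0$. For a constant $a\ge0$, let
$$
\lambda_{12}(\theta)=\lambda_{21}(\theta)=a\theta^2,\qquad h(\theta)=(\theta,1+\theta)^*.
$$
The closed classes at $\theta_0$ are $\{1\}$ and $\{2\}$, and their signatures differ. The
words $H$ and $H^2$ verify \eqref{a-2} and \eqref{a-3}. Here $I_k=1$ and $\Gamma_k=2a$, so
$$
\sqrt T\,\hat\theta_T\Rightarrow N\big(0,(1+2a)^{-2}\big),
$$
with convergence of all moments. For $a>0$ the limit variance is strictly smaller than
$1/I_k$, although the law of the data at $\theta_0$ does not depend on $a$.

\subsection{Indistinguishable classes}\label{ex-twin}
Let $\varTheta=(-1,1)$, $\theta_0=0$, $\Lambda(\theta)=\theta^2\Lambda_1$ and
$h(\theta)=\theta g$. Here $\Lambda_1$ is any generator, all $g_i$ are nonzero, and $\nu$ is
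fixed. At $\theta_0$ every state is a closed class, and every class produces a Brownian
observation. The word $H^2$ verifies \eqref{a-2}, and the word $H$ verifies \eqref{a-3}. We find
$I_{kl}=g_kg_l$, $q(u)=u^2\Lambda_1$ and $\rho=\nu$. So $Z(u)$ is the likelihood on $[0,1]$ of the
hidden chain with generator $u^2\Lambda_1$ and observation function $ug$, evaluated at a
Brownian path. In this example the result can be checked directly by Brownian scaling.

Take $d=2$, $g=(1,-1)^*$, a symmetric $\Lambda_1$ and the uniform $\nu$. Then $L_T$ is even in
$\theta$, so both $|\hat\theta_T|$ and $-|\hat\theta_T|$ are maximum likelihood estimators. The variable
$Z(1)$ has mean one and is not constant. Hence, with positive probability, $0$ does not maximize
$Z$, and the two estimators cannot have the same limit law. The uniqueness proviso in
part \eqref{t-2} therefore cannot be dropped.

\section{Discussion}\label{sec-dis}

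Under \eqref{a-1}--\eqref{a-3}, the rate $\sqrt T$ and the Gaussian tails of the MLE require no
ergodicity. The class structure of the chain shows up in the limit law. It is Gaussian for one
closed class, and a Gaussian mixture for several distinguishable classes. For
indistinguishable classes the limit likelihood is again that of a hidden chain.

Several questions are not settled here. We prove uniformity in $\theta_0$ only over compact sets of
irreducible generators. For indistinguishable classes we have no general criterion for the
uniqueness of the maximizer of $Z$. The constant $c$ in part \eqref{t-1} comes from a
compactness argument and is not explicit. Finally, $\theta_0$ is an interior point, so that a
vanishing rate vanishes to second order. At a boundary point a rate can vanish to first order,
and other scalings should be expected.

\appendix
\section{Two lemmas on convergence in probability}

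As above, $dv$ is the uniform probability on $\Sigma_p=\{0<v_1<\dots<v_p<1\}$. For $p=0$ this
set is a single point and the next lemma is trivial.

\begin{lem}\label{lem-av}
Let $\psi_T(v)$ be a sum of a fixed finite number of terms of the form
$g_T(v)\prod_{j=1}^p\Phi^j_{Tv_j}$. Suppose that the $\Phi^j$ are nonnegative, measurable,
integrable, stationary and ergodic processes, and that $g_T\ge0$ is tight in
$C(\bar\Sigma_p)$. Let $\bar\psi_T$ be obtained by replacing each $\Phi^j$ by its mean. Suppose
that $y_T(v)\ge0$ is jointly measurable and that $y_T(v)\ge\psi_T(v)-o_\P(1)$ for each $v$. Then
$$
\int y_T\,dv\ge\int\bar\psi_T\,dv-o_\P(1).
$$
\end{lem}

\begin{proof}
By the ergodic theorem, the measure $\Phi^j_{Tv_j}dv_j$ on $[0,1]$ converges weakly, a.s., to
$\E\Phi^j_0$ times the Lebesgue measure. The product measures converge as well, and so do their
restrictions to $\bar\Sigma_p$, whose boundary is a null set. Weak convergence is uniform over
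compact sets of continuous integrands. Since $g_T$ is tight,
$\int(\psi_T-\bar\psi_T)dv=o_\P(1)$.

It remains to show that $\int(\psi_T-y_T)^+dv=o_\P(1)$. For any $N>0$,
$$
(\psi_T-y_T)^+\le(\psi_T-y_T)^+\wedge N+(\psi_T-N)^+ .
$$
The integral of the first term tends to zero in mean by bounded convergence. We show that
the integral of the second is small in probability for large $N$, in the limit
$T\to\infty$. It suffices to treat one summand of $\psi_T$. Let $N=A^{p+1}$. On the event
$\{\sup g_T\le A\}$, the summand can exceed $N$ only if some $\Phi^j_{Tv_j}$ exceeds $A$. By the
ergodic theorem, the integral is then at most
$$
p!\,\sup g_T\cdot\Big(\sum_j\E\big(\Phi^j_0;\Phi^j_0>A\big)\prod_{l\ne j}\E\Phi^l_0+o_\P(1)\Big).
$$
Let $A\to\infty$ and use the tightness of $\sup g_T$.
\end{proof}

The second lemma is a form of Scheff\'e's argument.

\begin{lem}\label{lem-sch}
Let $\xi_T,\xi'_T\ge0$, with $\xi_T\ge\xi'_T-o_\P(1)$ and $\xi'_T\Rightarrow\xi'$. Suppose that
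$\limsup_T\E(\xi_T;\Omega_T)\le\E\xi'<\infty$ for some events with $\P(\Omega_T)\to1$. Then
$\xi_T-\xi'_T\to0$ in probability.
\end{lem}

\begin{proof}
We may replace $\xi_T$ by $\xi_T\one_{\Omega_T}$. Since $\xi_T\wedge\xi'_T\Rightarrow\xi'$, Fatou's
lemma gives $\liminf_T\E(\xi_T\wedge\xi'_T)\ge\E\xi'$. Therefore
$\E(\xi_T-\xi'_T)^+=\E\xi_T-\E(\xi_T\wedge\xi'_T)\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} R. Atar, O. Zeitouni, Lyapunov exponents for finite state nonlinear filtering,
\emph{SIAM J. Control Optim.} 35 (1997), 36--55.

\bibitem{BP} L. E. Baum, T. Petrie, Statistical inference for probabilistic functions of finite
state Markov chains, \emph{Ann. Math. Statist.} 37 (1966), 1554--1563.

\bibitem{BGP} T. Benoist, F. Gamboa, C. Pellegrini, Quantum non demolition measurements:
parameter estimation for mixtures of multinomials, arXiv:1707.06074.

\bibitem{BRR} P. J. Bickel, Y. Ritov, T. Ryd\'en, Asymptotic normality of the maximum-likelihood
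estimator for general hidden Markov models, \emph{Ann. Statist.} 26 (1998), 1614--1635.

\bibitem{BK} D. Blackwell, L. Koopmans, On the identifiability problem for functions of finite
Markov chains, \emph{Ann. Math. Statist.} 28 (1957), 1011--1015.

\bibitem{Che} Y. Cheng, Filter stability and local asymptotic normality for hidden switching
diffusions, arXiv:2612.21780.

\bibitem{Ch} P. Chigansky, Maximum likelihood estimator for hidden Markov models in continuous
time, \emph{Stat. Inference Stoch. Process.} 12 (2009), 139--163; arXiv:0707.0271.

\bibitem{D} R. Douc, Non singularity of the asymptotic Fisher information matrix in hidden
Markov models, arXiv:math/0511631.

\bibitem{DMOH} R. Douc, E. Moulines, J. Olsson, R. van Handel, Consistency of the maximum
likelihood estimator for general hidden Markov models, \emph{Ann. Statist.} 39 (2011), 474--513.

\bibitem{DMR} R. Douc, E. Moulines, T. Ryd\'en, Asymptotic properties of the maximum likelihood
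estimator in autoregressive models with Markov regime, \emph{Ann. Statist.} 32 (2004), 2254--2304.

\bibitem{IH} I. A. Ibragimov, R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory},
Springer, 1981.

\bibitem{JS} J. Jacod, A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed.,
Springer, 2003.

\bibitem{KK} R. Z. Khasminskii, Yu. A. Kutoyants, On parameter estimation of hidden telegraph
process, \emph{Bernoulli} 24 (2018), 2064--2090.

\bibitem{La} B. Larget, A canonical representation for aggregated Markov processes,
\emph{J. Appl. Probab.} 35 (1998), 313--324.

\bibitem{LM} F. Le Gland, L. Mevel, Exponential forgetting and geometric ergodicity in hidden
Markov models, \emph{Math. Control Signals Systems} 13 (2000), 63--93.

\bibitem{L} B. G. Leroux, Maximum-likelihood estimation for hidden Markov models,
\emph{Stochastic Process. Appl.} 40 (1992), 127--143.

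\bibitem{LS} R. S. Liptser, A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed.,
Springer, 2001.

\bibitem{Se} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed., Springer, 1981.

\bibitem{YZ} G. Yin, Q. Zhang, \emph{Continuous-Time Markov Chains and Applications: A Singular
Perturbation Approach}, Springer, 1998.

\bibitem{ZYM} Q. Zhang, G. Yin, J. B. Moore, Two-time-scale approximation for Wonham filters,
\emph{IEEE Trans. Inform. Theory} 53 (2007), 1706--1715.

\end{thebibliography}

\end{document}
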